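\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{algo}{Algorithm}

\begin{document}
\title{Linearizing the Path Gain Formulation of Scalar Linear Network Coding at a Degree Independent of the Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scalar linear network coding problem on an acyclic network is known to be equivalent to a system of linear and quadratic equations in the gains of source-to-sink paths. In this work, we show that linear equations alone decide whether a solution exists in a given characteristic. The unknowns stand for products of at most $D$ path gains. For $K\ge2$ unit-rate sources and $L$ sinks, each demanding one source, we prove that $D=(K-1)L^2K^{(K-1)L}$ is enough, however large the network is. Equivalently, if there is no solution over the algebraic closure of a field, then the path gain equations, with all pairwise quadratic relations included, have a Nullstellensatz certificate of degree at most $D$. For $3\le K\le L$ and $L\ge36$, we construct unsolvable networks with at most $K$ sources and $L$ sinks that require $D>2^{KL/336}$. The best possible $D$ is therefore $2^{\Theta(L)}$ for every fixed $K\ge3$. For $k$ unicast sessions, we show that it lies between $2^{\Omega(k^2)}$ and $2^{O(k^2\log k)}$.
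\end{abstract}
\begin{IEEEkeywords}
Algebraic network coding, Effective Nullstellensatz, Linearization, Scalar linear network coding.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{N}{etwork} coding was introduced in \cite{ahlswede}, and linear codes were shown to be sufficient for multicast in \cite{li}. For general demands, Koetter and M\'edard \cite{km} described the scalar linear solutions by polynomial equations in the edge-to-edge gains. Multicast codes can be found efficiently \cite{jaggi}. Non-multicast networks, on the other hand, can simulate any system of integer polynomial equations \cite{dfz}.

The degrees of the equations in \cite{km} grow with the lengths of the paths in the network. Subramanian and Thangaraj \cite{st} removed this dependence by taking the gains of source-to-sink paths as the variables. Their main result is that the problem is equivalent to a system of degree 2 in these variables. They suggested solving it by Gr\"obner bases or by linearization \cite{xl}. In linearization, the equations are multiplied by monomials up to a total degree $D$, and every monomial is treated as a new unknown. The cost is governed by the degree $D$ at which the resulting linear system becomes conclusive. A low starting degree does not control this quantity, since quadratic systems can require $D$ exponential in the number of variables \cite{brownawell}.

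In this work, we show that for the path gain equations, $D$ can be bounded in terms of the numbers of sources and sinks alone. Consider an acyclic network with $K\ge2$ unit-rate sources and $L$ sinks, each demanding one source, and let
\begin{equation}\label{eq:D0}
D_0=(K-1)L^2K^{(K-1)L}.
\end{equation}
We write down one system of linear equations with integer coefficients, whose unknowns stand for products of at most $D_0$ path gains. For every prime $p$, this system is solvable modulo $p$ if and only if the network has a scalar linear solution over some finite field of characteristic $p$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:p}). Thus, for the question of solvability, the quadratic system of \cite{st} can be replaced by a linear one. For fixed $K$ and $L$, its size is polynomial in the number of paths. An elementary variant handles a prescribed field $GF(q)$, at a degree that depends also on $q$ (Proposition~\ref{prop:q}).

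We also show that the bound is close to the truth. For $3\le K\le L$ and $L\ge36$, some unsolvable networks with at most $K$ sources and $L$ sinks pass the linear test at every degree up to $2^{KL/336}$ (Theorem~\ref{thm:lower}). In this range, the logarithm of the best degree is determined up to a factor $O(\log K)$.

Linearization has been used to certify the infeasibility of other combinatorial problems \cite{nulla}, and its degree is the subject of the effective Nullstellensatz \cite{kollar,sombra,el,jelonek}. Applied to the edge-to-edge equations, Koll\'ar's theorem \cite{kollar} gives the degree $\max(3,\ell)^{KL}$, where $\ell$ is the largest number of gains along a path. Applied to the path gain equations, it gives a degree exponential in the number of paths. Within network coding, Apte and Walsh \cite{aw} adapted the path gain formulation to vector codes and studied its Gr\"obner basis computations experimentally. Polynomial-time algorithms of a combinatorial kind are known for two unicast sessions \cite{ws,cai}, and for a fixed number of sessions over a field of fixed size \cite{iwama}. We know of no earlier bound on the linearization degree, valid for unrestricted field size, that is independent of the size of the network. No such bound exists in the edge-to-edge variables (Section~\ref{sec:bottleneck}).

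Our upper bound follows the plan of Ein and Lazarsfeld \cite{el}, which is to bound orders of vanishing along a normalized blow-up and then apply the Brian\c{c}on--Skoda theorem. Degrees of field extensions are used for a similar purpose in \cite{jelonek}. Two observations remove the size of the network from the estimate. First, each order of vanishing can be computed with all but $(K-1)L$ of the gains regarded as constants. Second, each of the remaining gains contributes a factor of at most $K$ to the relevant degree.

Section~\ref{sec:problem} fixes notation and recalls the path gain formulation. Section~\ref{sec:linear} presents the linear formulation and proves that it is exact. Section~\ref{sec:examples} gives examples, including those that prove the lower bound. Section~\ref{sec:conclusion} concludes.

\section{The Network Coding Problem}
\label{sec:problem}
We use the model of \cite{st}. The network is a finite directed acyclic multigraph $G=(V,E)$ with unit-capacity edges and no isolated nodes.

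\subsection{Notation}
The sources $s_1,\ldots,s_K$ are the nodes without incoming edges, and the sinks $t_1,\ldots,t_L$ are the nodes without outgoing edges. Source $s_i$ produces one symbol $X_i$, and sink $t_j$ demands one symbol $X_{s(j)}$. A node that produces or demands several symbols is given one auxiliary source or sink per symbol, so $K$ and $L$ count symbols. We assume $K\ge2$, since routing solves the case $K=1$. Put $d_{ij}=1$ if $i=s(j)$, and $d_{ij}=0$ otherwise.

Each source has a virtual incoming edge $e(s_i)$ carrying $X_i$, and each sink has a virtual outgoing edge $e(t_j)$ carrying its output. Virtual edges are not members of $E$. A pair $(e',e)$ of edges, virtual or not, is \emph{adjacent} if $\mathrm{head}(e')=\mathrm{tail}(e)$.

A \emph{scalar linear code} over a field $F$ assigns a gain $\alpha_{e',e}\in F$ to each adjacent pair. The symbol on $e$ is the sum, over $e'$, of $\alpha_{e',e}$ times the symbol on $e'$. Let $\mathcal P_{ij}$ be the set of paths from $e(s_i)$ to $e(t_j)$. Unless other endpoints are named, a \emph{path} is a member of some $\mathcal P_{ij}$. The gain $\alpha^P$ of a path $P$ is the product of the gains of its consecutive pairs of edges. The coefficient of $X_i$ in the output of $t_j$ is
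\[
g_{ij}=\sum_{P\in\mathcal P_{ij}}\alpha^P .
\]
The network is \emph{solvable over $F$} if some code over $F$ has $g_{ij}=d_{ij}$ for all $i,j$. We write $\overline F$ for the algebraic closure of $F$, and $R=F[\alpha]$ for the polynomial ring in the gains. We also regard $\alpha^P$ and $g_{ij}$ as elements of $R$.

\subsection{Path gain formulation and certificates}
The formulation of \cite{st} has a variable $a(P)$ for each path. The \emph{no-interference conditions} are
\begin{equation}\label{eq:ni}
\sum_{P\in\mathcal P_{ij}}a(P)-d_{ij}=0 .
\end{equation}
For any two paths $P_1eP_2$ and $Q_1eQ_2$ through a common edge $e$, there is an \emph{edge compatibility condition}
\begin{equation}\label{eq:ec}
a(P_1eP_2)\,a(Q_1eQ_2)-a(P_1eQ_2)\,a(Q_1eP_2)=0 .
\end{equation}
The network is solvable over $F$ if and only if these equations are \cite{st}. It is shown there that certain sums of the conditions (\ref{eq:ec}) already suffice for this equivalence. In this article, the \emph{path gain equations} always consist of (\ref{eq:ni}) and all of (\ref{eq:ec}).

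\begin{defn}
A \emph{certificate of degree at most $D$} over $F$ is a polynomial identity $1=\sum_k u_kE_k$. Here each $E_k$ is a left side of (\ref{eq:ni}) or (\ref{eq:ec}), each $u_k$ is a polynomial over $F$ in the variables $a(P)$, and $\deg(u_kE_k)\le D$.
\end{defn}

\section{Linear Formulation Using Products of Path Gains}
\label{sec:linear}
The quadratic conditions say that certain products of path gains are equal. If equal products are represented by a single unknown, only linear equations remain. We first make this precise, and then determine how many factors the products need to have.

\subsection{Flows as variables}
A \emph{flow} $\phi$ assigns a nonnegative integer to every adjacent pair, in such a way that
\[
\sum_{e'}\phi(e',e)=\sum_{e''}\phi(e,e'')\quad\text{for all }e\in E .
\]
Its \emph{value} $|\phi|$ is its total on the pairs that begin with some $e(s_i)$. We write $\alpha^\phi=\prod\alpha_{e',e}^{\phi(e',e)}$. A path is identified with the flow of value 1 that indicates its consecutive pairs.

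Replacing the paths $P_1eP_2$ and $Q_1eQ_2$ by $P_1eQ_2$ and $Q_1eP_2$ is called an \emph{exchange}. It does not change their sum. The following fact is standard in the theory of flow polytopes (compare \cite{dkk}).

\begin{lem}\label{lem:flow}
A flow of value $d$ is a sum of $d$ paths. Any two multisets of paths with the same sum are connected by a sequence of exchanges.
\end{lem}
\begin{IEEEproof}
If $\phi\ne0$, choose a pair on which it is positive. Extend this pair forwards and backwards through pairs on which $\phi$ is positive. Conservation allows this, and acyclicity ensures that we end with a path. Subtracting the path lowers the value by 1, and the first claim follows by induction.

For the second claim, fix a path $Q$ in the second multiset. Some path of the first multiset begins with the same two edges as $Q$. Among these, choose $P$ having the longest initial segment in common with $Q$, and let $e$ be the last edge of that segment. Suppose $P\ne Q$, and let $e''$ follow $e$ on $Q$. The pair $(e,e'')$ is used by some path $P'$ of the first multiset, and $P'\ne P$. Exchanging $P$ and $P'$ at $e$ gives a longer common segment. After finitely many exchanges, $Q$ belongs to both multisets. Remove it from both and use induction.
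\end{IEEEproof}

\subsection{The linear system}
For $D\ge1$, introduce an unknown $y(\phi)$ for each flow of value at most $D$. The system $\mathcal S_D$ consists of $y(0)=1$ and
\begin{equation}\label{eq:lin}
\sum_{P\in\mathcal P_{ij}}y(\phi+P)=d_{ij}\,y(\phi)
\end{equation}
for all $i,j$ and all flows with $|\phi|\le D-1$. The system $\mathcal S_1$ is just (\ref{eq:ni}).

\begin{lem}\label{lem:dual}
The system $\mathcal S_D$ is solvable over $F$ if and only if there is no certificate of degree at most $D$ over $F$.
\end{lem}
\begin{IEEEproof}
Consider the polynomials of degree at most $D$ in the $a(P)$. Let $U$ be the subspace spanned by the monomial multiples of (\ref{eq:ni}) and (\ref{eq:ec}) of degree at most $D$. There is no certificate exactly when $1\notin U$. This holds exactly when some linear functional vanishes on $U$ and sends 1 to 1.

By Lemma~\ref{lem:flow}, a functional vanishes on the multiples of (\ref{eq:ec}) if and only if its value on $a(P_1)\cdots a(P_d)$ depends only on the flow $\phi=P_1+\cdots+P_d$. Call that value $y(\phi)$. Vanishing on the multiples of (\ref{eq:ni}) is then the same as (\ref{eq:lin}).
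\end{IEEEproof}

Our main result is the following.

\begin{thm}\label{thm:main}
Consider an acyclic network with $K\ge2$ sources and $L$ sinks, as in Section~\ref{sec:problem}. Let $F$ be any field, and let $D\ge D_0=(K-1)L^2K^{(K-1)L}$. The following are equivalent.
\begin{enumerate}
\item The network is solvable over $\overline F$.
\item The linear system $\mathcal S_D$ is solvable over $F$.
\item The path gain equations have no certificate of degree at most $D$ over $F$.
\end{enumerate}
\end{thm}

A code over $\overline{GF(p)}$ has finitely many gains, so it lies in a finite field. Hence we have the following corollary.

\begin{cor}\label{cor:p}
For every prime $p$, such a network is solvable over some finite field of characteristic $p$ if and only if $\mathcal S_{D_0}$ is solvable modulo $p$.
\end{cor}

\begin{algo}
Solvability Test\\
\textit{Input}: A network with its demands, and a prime $p$.
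\begin{enumerate}
\item List all paths, and then all sums of at most $D_0$ paths.
\item Assign one unknown to each distinct sum.
\item Form $\mathcal S_{D_0}$ and run Gaussian elimination modulo $p$.
\end{enumerate}
\textit{Output}: ``Solvable in characteristic $p$'' if the system is consistent, and ``unsolvable in characteristic $p$'' otherwise.
\end{algo}

With $N$ paths, there are at most $\binom{N+D_0}{D_0}$ unknowns, and at most $KL$ equations (\ref{eq:lin}) per unknown. These numbers are polynomial in $N$ for fixed $K$ and $L$, although $N$ itself can be exponential in $|E|$. Vector codes of a given dimension $n$ are also covered, with $nK$ and $nL$ in place of $K$ and $L$. They are the scalar codes of the network in which each edge is replaced by $n$ parallel edges and each symbol by $n$ symbols.

The next three subsections prove Theorem~\ref{thm:main}. An \emph{output polynomial} will mean an $F$-linear combination of $1$ and the polynomials $g_{ij}$.

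\subsection{Counting solutions when few gains are unknown}
Suppose that all but $c$ of the gains are regarded as constants. We show that $c$ generic equations on the outputs then have at most $K^c$ solutions.

We use Kouchnirenko's theorem \cite{kouch}; see \cite{mondal} for a treatment in all characteristics. It concerns $d$ polynomials in $d$ variables over an algebraically closed field, whose exponent vectors lie in a lattice polytope $Q\subset\mathbb R^d$. The number of their isolated common zeros with all coordinates nonzero, counted with multiplicity, is at most $d!\,\mathrm{vol}(Q)$.

\begin{lem}\label{lem:count}
Let $x_1,\ldots,x_c$ be distinct gain variables. Let $F_0$ be the field generated over $F$ by the other gain variables, and let $\Omega=F_0(x_1,\ldots,x_c)$. If $f_1,\ldots,f_c$ are output polynomials that are algebraically independent over $F_0$, then
\[
[\Omega:F_0(f_1,\ldots,f_c)]\le K^c .
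\]
\end{lem}
\begin{IEEEproof}
Write $x_l=\alpha_{e'_l,e_l}$. Number these variables so that $e'_1,\ldots,e'_c$ is nondecreasing in a topological order of the edges. Let $z_{li}\in F_0[x]$ be the coefficient of $X_i$ on $e'_l$, which is the total gain of the paths from $e(s_i)$ to $e'_l$. Group these paths by the last variable $x_k$, if any, that they use. This gives
\begin{equation}\label{eq:z}
z_{li}=b_{li}+\sum_{k<l}\beta_{lk}\,x_kz_{ki},\qquad b_{li},\beta_{lk}\in F_0 .
\end{equation}
Here $b_{li}$ and $\beta_{lk}$ are the total gains of the paths to $e'_l$, from $e(s_i)$ and from $e_k$ respectively, that use none of $x_1,\ldots,x_c$. The same grouping applied to the $g_{ij}$ gives
\begin{equation}\label{eq:f}
f_r=\gamma_r+\sum_{l,i}\gamma_{rli}\,x_lz_{li},\qquad \gamma_r,\gamma_{rli}\in F_0 .
\end{equation}
Let $\Lambda=\{(l,i):z_{li}\ne0\}$, and let $K_l\le K$ be the number of $i$ with $(l,i)\in\Lambda$. We have $K_l\ge1$. Otherwise, by (\ref{eq:z}) and (\ref{eq:f}), no $f_r$ would involve $x_l$, and the $f_r$ would be algebraically dependent.

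Put $F_1=F_0(f_1,\ldots,f_c)$. Introduce unknowns $\xi_l$ for $1\le l\le c$ and $\zeta_{li}$ for $(l,i)\in\Lambda$. Consider the following system over $F_1$, in which terms with indices outside $\Lambda$ are omitted:
\begin{align}
\zeta_{li}&=b_{li}+\sum_{k<l}\beta_{lk}\,\xi_k\zeta_{ki}, &&(l,i)\in\Lambda,\label{eq:sys1}\\
f_r&=\gamma_r+\sum_{l,i}\gamma_{rli}\,\xi_l\zeta_{li}, &&1\le r\le c.\label{eq:sys2}
\end{align}
The left side of (\ref{eq:sys2}) is a constant of $F_1$. There are $d=c+|\Lambda|$ equations in $d$ unknowns.

The equations (\ref{eq:sys1}) are triangular and give $\zeta_{li}=z_{li}(\xi)$. The coordinate ring of the system is therefore $F_1[\xi]/(f_r(\xi)-f_r: 1\le r\le c)$. Since the $f_r$ are algebraically independent over $F_0$, this ring is obtained from $F_0[x]$ by inverting the nonzero elements of $F_0[f_1,\ldots,f_c]$. So it is the subring $F_1[x_1,\ldots,x_c]$ of $\Omega$. Each $x_l$ is algebraic over $F_1$, and hence this subring is all of $\Omega$.

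The unknowns correspond to the nonzero elements $x_l$ and $z_{li}$ of $\Omega$, which are units. It follows that, over $\overline{F_1}$, the system has exactly $[\Omega:F_1]$ solutions counted with multiplicity, and all their coordinates are nonzero.

Only the monomials $1$, $\zeta_{li}$ and $\xi_l\zeta_{li}$ occur in the system. The convex hull $Q$ of their exponent vectors is the set of $(u,w)\in\mathbb R^c\times\mathbb R^\Lambda$ satisfying
\[
w\ge0,\qquad \sum_{l,i}w_{li}\le1,\qquad 0\le u_l\le\sum_i w_{li}.
\]
Integrating over $u$, we find that $\mathrm{vol}(Q)$ is the integral of $\prod_l\sum_iw_{li}$ over the standard simplex in $\mathbb R^\Lambda$. The integrand is a sum of $\prod_lK_l$ squarefree monomials of degree $c$. Each has integral $1/(|\Lambda|+c)!$. Hence $d!\,\mathrm{vol}(Q)=\prod_lK_l\le K^c$, and Kouchnirenko's theorem completes the proof.
\end{IEEEproof}

\subsection{Bounding orders of vanishing}
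We write $\overline I$ for the integral closure of an ideal $I$ of $R$, and we let $\Omega$ be the field of fractions of $R$. Two published results are needed.
\begin{itemize}
\item \emph{Valuative criterion} \cite[Sec.~6.8]{hs}: an element of $R$ is in $\overline I$ if and only if it is in $I\mathcal O$ for every valuation ring $\mathcal O$ of $\Omega$ containing $R$. In particular, $h\in\overline I$ implies $h^m\in\overline{I^m}$.
\item \emph{Brian\c{c}on--Skoda theorem}, in the form due to Lipman and Sathaye \cite{ls}: if an ideal $I$ of a regular Noetherian ring is generated by $m$ elements, then $\overline{I^m}\subseteq I$.
\end{itemize}

\begin{thm}\label{thm:exp}
Let $f_1,\ldots,f_m$ be output polynomials, with $m\ge1$, and let $I$ be the ideal they generate in $R$. If $h\in R$ vanishes at all their common zeros over $\overline F$, then $h^{mK^m}\in I$.
\end{thm}
\begin{IEEEproof}
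By Hilbert's Nullstellensatz, some power of $h$ is in $I$. If $I=0$, then $h=0$, so assume $I\ne0$. Put $M=K^m$. By the two results above, it is enough to prove that $h^M\in I\mathcal O$ for every valuation ring $\mathcal O$ of $\Omega$ containing $R$.

Fix $\mathcal O$, and renumber so that $I\mathcal O=f_1\mathcal O$. Let $B$ be the integral closure in $\Omega$ of
\[
R[f_2/f_1,\ldots,f_m/f_1].
\]
Then $B\subseteq\mathcal O$, so it suffices to show that $h^M/f_1\in B$. The ring $B$ is a normal domain, finitely generated over $F$. It is therefore the intersection of its localizations at primes of height one.

Let $\mathfrak q$ be such a prime, and let $v$ be its valuation, normalized to have value group $\mathbb Z$. We must show that $Mv(h)\ge v(f_1)$. This is clear if $f_1\notin\mathfrak q$. If $f_1\in\mathfrak q$, then $I\subseteq f_1B\subseteq\mathfrak q$, and so $v(h)\ge1$. It remains to prove that $v(f_1)\le M$ in this case.

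Let $\nu$ be the number of gain variables. The residue field of $\mathfrak q$ has transcendence degree $\nu-1$ over $F$. It is algebraic over the field generated by the residues of the gain variables and of the ratios $f_r/f_1$. Choose a transcendence basis from among these residues. After renumbering, it comes from the ratios $f_2/f_1,\ldots,f_c/f_1$ and from $\nu-c$ gain variables, for some $c$ with $1\le c\le m$.

Let $F_0$ be the field generated over $F$ by those $\nu-c$ gain variables, and put
\[
F'=F_0(f_2/f_1,\ldots,f_c/f_1).
\]
The $\nu-1$ generators of $F'$ have algebraically independent residues. So $F'$ has transcendence degree $\nu-1$, and $v$ is trivial on $F'$. Since $v(f_1)>0$, the element $f_1$ is transcendental over $F'$. Thus
\[
F'(f_1)=F_0(f_1,\ldots,f_c)
\]
has transcendence degree $\nu$, and $f_1,\ldots,f_c$ are algebraically independent over $F_0$.

The values of $v$ on the nonzero elements of $F'(f_1)$ are the multiples of $v(f_1)$. Choose $\pi\in\Omega$ with $v(\pi)=1$. The elements $1,\pi,\ldots,\pi^{v(f_1)-1}$ have distinct values modulo $v(f_1)$, so they are linearly independent over $F'(f_1)$. Exactly $c$ gain variables lie outside $F_0$, and Lemma~\ref{lem:count} gives
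\[
v(f_1)\le[\Omega:F_0(f_1,\ldots,f_c)]\le K^c\le M .
\]
\end{IEEEproof}

\subsection{Returning to path gains}
\label{sec:return}
The identity provided by Theorem~\ref{thm:exp} has multipliers of uncontrolled degree in the edge-to-edge gains. Conservation of flow lets us replace them by multipliers of known degree in the path gains.

Let $A_d\subset R$ be the span of the monomials $\alpha^\phi$, where $\phi$ is a flow of value $d$. A solution $y$ of $\mathcal S_D$ defines a linear functional on $A_0\oplus\cdots\oplus A_D$ by $\alpha^\phi\mapsto y(\phi)$. We denote this functional by $y$ as well. The equations of $\mathcal S_D$ say that $y(1)=1$ and
\begin{equation}\label{eq:peel}
y(g_{ij}u)=d_{ij}\,y(u)\quad\text{for }u\in A_d,\ d\le D-1 .
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Statements 2 and 3 are equivalent by Lemma~\ref{lem:dual}.

Suppose that statement 1 holds. Evaluating $y(\phi)=\alpha^\phi$ at a solution of the network gives a solution of $\mathcal S_D$ over $\overline F$. A linear system over $F$ that is solvable over $\overline F$ is solvable over $F$. So statement 2 holds.

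Now suppose that the network is not solvable over $\overline F$. Let $f_1,\ldots,f_m$ be the $m=(K-1)L$ polynomials $g_{ij}$ with $i\ne s(j)$, and put
\begin{equation}\label{eq:h}
h=\prod_{j=1}^{L}g_{s(j),j}\in A_L .
\end{equation}
Then $h$ vanishes at every common zero of the $f_r$ over $\overline F$. Indeed, at a common zero with $h\ne0$, dividing the gains into $e(t_j)$ by $g_{s(j),j}$ for each $j$ would give a solution. By Theorem~\ref{thm:exp},
\begin{equation}\label{eq:id}
h^{mK^m}=\sum_{r=1}^m u_rf_r\quad\text{for some }u_r\in R .
\end{equation}

The exponents of any monomial of $R$ form a function $\psi$ on adjacent pairs. Associate with the monomial the numbers $\sum_{e'}\psi(e',e)-\sum_{e''}\psi(e,e'')$ for $e\in E$, together with the total of $\psi$ on the pairs that begin with some $e(s_i)$. This defines a grading of $R$ by $\mathbb Z^E\times\mathbb Z$, whose component of degree $(0,d)$ is $A_d$. Each $f_r$ lies in $A_1$, and the left side of (\ref{eq:id}) lies in $A_{D_0}$, because $LmK^m=D_0$. Taking the component of degree $(0,D_0)$ in (\ref{eq:id}), we may assume that every $u_r$ is in $A_{D_0-1}$.

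If $\mathcal S_D$ had a solution $y$, then (\ref{eq:peel}) would give $y(u_rf_r)=0$ for every $r$. The left side of (\ref{eq:id}) is a product of $D_0$ factors of the form $g_{s(j),j}$. Removing them one at a time with (\ref{eq:peel}) would give $y(h^{mK^m})=1$. This is a contradiction, so statement 2 fails.
\end{IEEEproof}

\subsection{A prescribed finite field}
For a fixed field $GF(q)$, the familiar indicator polynomial $1-x^{q-1}$ gives a much simpler argument. Let $\mathcal S_{D,q}$ be $\mathcal S_D$ together with the equations $y(\phi)=y(\phi')$, for all flows $\phi,\phi'$ of value at most $D$ that have the same support and are congruent modulo $q-1$.

\begin{prop}\label{prop:q}
If $D\ge(q-1)(K-1)L+L$, then the network is solvable over $GF(q)$ if and only if $\mathcal S_{D,q}$ is solvable over $GF(q)$.
\end{prop}
\begin{IEEEproof}
A solution of the network gives the solution $y(\phi)=\alpha^\phi$. Suppose that the network has no solution over $GF(q)$, and take $h$ and $f_r$ as in Section~\ref{sec:return}. By the same rescaling at the sinks, the polynomial $\Phi=h\prod_r(1-f_r^{q-1})$ vanishes at every code over $GF(q)$. It therefore reduces to zero modulo the polynomials $\alpha_{e',e}^q-\alpha_{e',e}$. The additional equations equate the unknowns of monomials that have the same reduction, so they force $y(\Phi)=0$. But (\ref{eq:peel}) forces $y(\Phi)=1$.
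\end{IEEEproof}

The dependence on $q$ cannot be removed here. When $D<q$, all entries of the flows are at most $q-1$, and the additional equations are trivial. So $D\ge q$ is needed for any network that is solvable over $\overline{GF(q)}$ but not over $GF(q)$. By \cite{dfz}, there is a network that is solvable over exactly those finite fields that contain a root of $x^2+x+1$. This single network needs $D\ge q$ whenever $q$ is an odd power of 2. In contrast, the degree in Theorem~\ref{thm:main} does not depend on the field.

\section{Illustrative Examples}
\label{sec:examples}
We begin with a small example that separates path gains from edge-to-edge gains. We then construct networks for which the degree $D$ has to be large.

\subsection{A long bottleneck}
\label{sec:bottleneck}
Let two sources feed the first node of a chain of $\ell\ge1$ edges, and let the last node of the chain feed two sinks. Sink $t_j$ demands $X_j$. Each $\mathcal P_{ij}$ consists of one path $P_{ij}$, and $y(P_{ij})=d_{ij}$ solves $\mathcal S_1$. In $\mathcal S_2$, however, (\ref{eq:lin}) gives
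\[
y(P_{11}+P_{22})=1,\qquad y(P_{12}+P_{21})=0 .
\]
The two flows are equal, so $\mathcal S_2$ is inconsistent for every $\ell$.

In the edge-to-edge gains, each of the four equations has degree $\ell+3$, and no certificate can have smaller degree. Theorem~\ref{thm:main} therefore has no counterpart in those variables, even for $K=L=2$.

\subsection{A three-source example}
\label{sec:three}
Large degrees are forced by unsolvable networks that have very accurate approximate solutions. Let $\epsilon$ be an indeterminate. We say that a code with gains in $F[\epsilon,\epsilon^{-1}]$ has \emph{accuracy $M$} if all its path gains lie in $\epsilon^{-1}F[\epsilon]$ and all the differences $g_{ij}-d_{ij}$ lie in $\epsilon^MF[\epsilon]$.

\begin{lem}\label{lem:approx}
If a network has a code of accuracy $M$, then $\mathcal S_D$ is solvable over $F$ for all $D\le M$.
\end{lem}
\begin{IEEEproof}
Let $y(\phi)$ be the constant term of the Laurent polynomial $\alpha^\phi$. For $|\phi|\le D-1$, Lemma~\ref{lem:flow} shows that $\alpha^\phi(g_{ij}-d_{ij})$ lies in $\epsilon^{M-D+1}F[\epsilon]$. Its constant term is zero, which is (\ref{eq:lin}).
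\end{IEEEproof}

We obtain high accuracy by repeated squaring, as in the classical examples for the effective Nullstellensatz \cite{brownawell}. Multiplication is implemented by linear dependence, in the spirit of \cite{dfz}.

Our networks are described by \emph{signals} and \emph{tests}. Each source symbol is a signal, available at its source node. A signal \emph{formed from} earlier signals $w_1,\ldots,w_r$ is carried by a new edge. The tail of this edge receives one edge from the node at which each $w_k$ is available, and the new signal is available at its head. Thus the new signal can be any linear combination of $w_1,\ldots,w_r$, and nothing else. A test $[w_1,\ldots,w_r\to X]$ is a sink that receives these signals in the same way and demands $X$. It can be satisfied exactly when $X$ is in their span.

For distinct source symbols $X$ and $Y$, a signal has \emph{type} $(X,Y)$ if it is a combination of $X$ and $Y$ with both coefficients nonzero. The signal $X-aY$ is said to have \emph{weight} $a$. We use two building blocks.

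\emph{References.} A reference of type $(X,Y)$ is a signal $r$ formed from $X$ and $Y$, with the tests $[r,Y\to X]$ and $[r,X\to Y]$. In any solution, $r$ has type $(X,Y)$.

\emph{Joins.} Let $X,Y,Z$ be distinct, and let $w$ and $w'$ be intended to have types $(X,Y)$ and $(Y,Z)$. Their join $z=J(w,w')$ is formed from $w$ and $w'$, and comes with the test $[z,Z\to X]$. It has three properties.
\begin{enumerate}
\item If the test is satisfied, then $z$ is in the span of $X$ and $Z$, with a nonzero coefficient on $X$. This holds whatever $w$ and $w'$ are.
\item If the test is satisfied and $w,w'$ have their intended types, then $z$ has type $(X,Z)$. To see this, write $z=\lambda w+\lambda'w'$. The coefficient of $X$ shows that $\lambda\ne0$. The coefficient of $Y$ is zero, so $\lambda'\ne0$. Hence the coefficient of $Z$ is nonzero.
\item If $w=X-aY$ and $w'=Y-bZ$, we may choose $z=w+aw'=X-abZ$ and decode $X=z+abZ$. Thus weights multiply, and all gains used are polynomials in $a$ and $b$.
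\end{enumerate}

Now take three sources $X,Y,Z$ and references $r,r'$ of types $(Y,Z)$ and $(Z,X)$. A \emph{squaring stage} with input $w$ of type $(X,Y)$ consists of the three joins
\[
u=J(w,r),\qquad u'=J(r',w),\qquad w^+=J(u,u').
\]
Their types are $(X,Z)$, $(Z,Y)$ and $(X,Y)$, and their tests demand $X$, $Z$ and $X$. If the references have weight 1 and $w$ has weight $a$, then the output $w^+$ can be given weight $a^2$.

Start with a reference $w_0$ of type $(X,Y)$. Apply $\tau\ge1$ squaring stages in succession, all sharing $r$ and $r'$, to obtain $w_\tau$. Finally, add the test $[w_\tau\to X]$. This network has 3 sources and $3\tau+7$ sinks.

It is not solvable over any field. By property 2, the signal $w_\tau$ would have type $(X,Y)$, and the final test would fail.

On the other hand, give $r$ and $r'$ weight 1, give $w_0$ weight $\epsilon$, and use property 3 at every join. Every test except the final one is then satisfied exactly. The final sink outputs $w_\tau=X-\epsilon^{2^\tau}Y$. All gains are in $F[\epsilon]$, except at the one sink that decodes $Y=\epsilon^{-1}(X-w_0)$. So this code has accuracy $2^\tau$.

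\subsection{An example with many sources}
\label{sec:many}
With more sources, a single sink can carry out many tests at once. The idea is to make the sink cancel a sum of source symbols; related reductions between sum demands and ordinary demands appear in \cite{raidey}.

Take $n\ge1$ groups of sources $X_k,Y_k,Z_k$. Each group has its own two references and its own chain of $\tau$ squaring stages. The input of group 1 is a reference of type $(X_1,Y_1)$. For $k<n$, take references $p_k$ and $p'_k$ of types $(Y_k,Y_{k+1})$ and $(X_{k+1},X_k)$. If $w$ is the output of group $k$, the input of group $k+1$ is
\[
J\bigl(p'_k,J(w,p_k)\bigr),
\]
which has type $(X_{k+1},Y_{k+1})$. The output of group $n$ goes alone to a final test demanding $X_n$.

As in Section~\ref{sec:three}, this network is unsolvable over every field. Giving the first reference weight $\epsilon$ and all other references weight 1 yields a code of accuracy $2^{n\tau}$.

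We now merge the tests in the squaring stages, leaving all other tests in place. Add one more source $W$. For each of the two letters $T\in\{X,Z\}$, form a signal $b_T$ from $W,T_1,\ldots,T_n$. For each $k$, add a test that receives $b_T$, $W$ and all $T_l$ with $l\ne k$, and demands $T_k$. These tests force every $T_k$ to have a nonzero coefficient in $b_T$.

Each group has $3\tau$ tests in its squaring stages. Fix one of these $3\tau$ positions. The tests at this position in the $n$ groups have the form $[z_k,U_k\to T_k]$, where $U_k$ is a source of group $k$ and the letter $T$ is the same for all $k$. Replace them by the single test
\begin{equation}\label{eq:merge}
[\,b_T,\,z_1,U_1,\ldots,z_n,U_n\to W\,].
\end{equation}

The network remains unsolvable. Suppose it had a solution. The input of group $k$ is in the span of $X_k$ and $Y_k$. This holds by construction for $k=1$, and by property 1 for $k>1$, since the test of that join was kept. Hence all signals in the squaring stages of group $k$ are in the span of $X_k,Y_k,Z_k$. The test (\ref{eq:merge}) gives
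\[
W=\beta\,b_T+\sum_{k}v_k,\qquad v_k\in\mathrm{span}(z_k,U_k).
\]
Only $b_T$ involves $W$, so $\beta\ne0$. Comparing the coefficients of the sources of group $k$ shows that $v_k$ is a nonzero multiple of $T_k$. Thus all the replaced tests could be satisfied, which is impossible.

The approximate code also carries over. Set $b_T=W+\sum_kT_k$. The merged sink recovers each $T_k$ as the replaced test did, and subtracts these symbols from $b_T$. The tests on $b_T$ are satisfied by subtraction. The accuracy is still $2^{n\tau}$.

The final network has $3n+1$ sources. It has 2 tests for the first reference, $4n$ for the references within the groups, $6(n-1)$ between groups, $2n$ for $b_X$ and $b_Z$, $3\tau$ merged tests, and one final test. This makes $3\tau+12n-3$ sinks, and every source is demanded by some sink.

\subsection{A multiple-unicast example}
\label{sec:unicast}
The network of Section~\ref{sec:many} can be turned into one in which each source is demanded exactly once. We use the construction of Dougherty and Zeger \cite{dz}, and check that it preserves accuracy.

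Suppose two tests demand the same source $X$. Replace them by signals $w$ and $w'$ formed from their respective inputs. Add a new source $U$, a signal $z$ formed from $w$ and $U$, and the tests $[z,U\to X]$ and $[z,w'\to U]$. The number of sinks is unchanged.

Neither $w$ nor $w'$ involves $U$. So the first new test forces $z=\lambda w+\lambda'U$, with $\lambda w$ a nonzero multiple of $X$. The second test must use $z$ and cancel $\lambda w$, so $w'$ is a nonzero multiple of $X$ as well. A solution of the new network would therefore give a solution of the old one.

In the approximate code, let $w$ and $w'$ be the outputs of the replaced sinks, and set $z=w+U$. The new sinks output $z-U=w$ and $z-w'=U+(w-w')$. Their errors are still multiples of $\epsilon^{2^{n\tau}}$. The gains involving $\epsilon^{-1}$ still occur at just one node, so each path uses at most one of them. Hence the accuracy is preserved.

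Repeating this step until all demands are distinct gives an unsolvable network with $3\tau+12n-3$ unicast sessions and a code of accuracy $2^{n\tau}$.

\subsection{Summary of the bounds}
\begin{thm}\label{thm:lower}
Let $3\le K\le L$ and $L\ge36$. There is an acyclic network with at most $K$ sources and at most $L$ sinks such that, for every field $F$,
\begin{enumerate}
\item the network is not solvable over $F$, and
\item every certificate over $F$ has degree greater than $2^{KL/336}$.
\end{enumerate}
When $K=L$, it can be taken to be a multiple-unicast network.
\end{thm}
\begin{IEEEproof}
By Lemmas~\ref{lem:dual} and \ref{lem:approx}, it suffices to give an unsolvable network with a code of accuracy at least $2^{KL/336}$.

If $K<24$, use Section~\ref{sec:three} with $\tau=\lfloor(L-7)/3\rfloor$. Since $L\ge36$, we have $\tau\ge L/4\ge KL/336$.

If $K\ge24$, use Section~\ref{sec:many} with $n=\lfloor K/24\rfloor\ge K/48$ and $\tau=\lfloor L/6\rfloor\ge L/7$. There are $3n+1\le K$ sources and at most $L/2+K/2\le L$ sinks, and $n\tau\ge KL/336$. If $K=L$, we are in this second case, and Section~\ref{sec:unicast} applies.
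\end{IEEEproof}

Fix a field $F$. Let $\Delta(K,L)$ be the least $D$ such that $\mathcal S_D$ decides solvability over $\overline F$ for all networks with at most $K$ sources and at most $L$ sinks. For $3\le K\le L$ and $L\ge36$, Theorems~\ref{thm:main} and \ref{thm:lower} give
\[
2^{KL/336}<\Delta(K,L)\le(K-1)L^2K^{(K-1)L}.
\]
In particular, $\Delta(K,L)=2^{\Theta(L)}$ for each fixed $K\ge3$. For networks with at most $k$ unicast sessions, the corresponding degree lies between $2^{\Omega(k^2)}$ and $2^{O(k^2\log k)}$.

\section{Conclusion}
\label{sec:conclusion}
We have shown that scalar linear solvability of an acyclic network in a given characteristic is equivalent to the consistency of a linear system in products of path gains. The number of factors in each product is bounded in terms of the numbers of sources and sinks, and an exponential dependence on these numbers is unavoidable.

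The linear system decides solvability, but we have not shown how to extract a code from one of its solutions. The guaranteed degree is also too large for direct computation: it is 16 for two unicast sessions and 13122 for three. Inconsistency at any smaller degree is still a valid proof of unsolvability. We leave open whether the factor $\log K$ between the exponents of the two bounds can be removed, and whether a similar upper bound holds when only the summed compatibility conditions of \cite{st} are used.

\end{document}
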